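\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf Power of the robust test after a pre-test\\ - a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yunus and Khan (2007) found the asymptotic power functions of three M-tests for the intercept of a simple regression model: the unrestricted test (UT), the restricted test (RT) and the pre-test test (PTT). This paper gives a short self-contained proof of their theorem under a subset of their assumptions. A score evaluated at an estimator is trapped between its values at two lattice points, which are computed from a linear statistic. This one step replaces uniform asymptotic linearity, the preliminary consistency of the estimators and the solution of the estimating equations. Contiguity is not used. The comparisons of the three tests follow from a linear relation between the limiting statistics.
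\end{abstract}

\noindent{\em Keywords:} pre-test, M-test, asymptotic power, monotone score, regression model.

\section{Introduction}

When a nuisance parameter is suspected to have a particular value, one may test the suspicion first and let the outcome select the final procedure (see Saleh, 2006). The effect of such a pre-test on size and power was studied in normal models by Bozivich et al.\ (1956), and for rank tests of a regression intercept by Saleh and Sen (1982). Yunus and Khan (2007) treated the score-type M-tests of Sen (1982). Their main theorem gives the joint limit laws of the test statistics under local alternatives, and the resulting power functions.

Their proof quotes the uniform asymptotic linearity of M-statistics (Jure\v{c}kov\'a, 1977, Jure\v{c}kov\'a and Sen, 1996) for a score split into smooth, piecewise linear and step parts. It inserts the constrained estimators, which requires their $\sqrt n$-consistency and an approximate solution of the estimating equations. It then passes to the alternatives by Le Cam's lemmas. The general pre-test theory of Paindaveine et al.\ (2019) takes linear representations of the statistics as an assumption, so it does not remove this work.

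The simplest existing route known to us is the convexity method (Bai et al., 1992, 1993, Hjort and Pollard, 1993). It starts from an expansion at each fixed parameter value. A convexity lemma makes the expansion uniform on compact sets, a second result transfers it from the convex criterion to its gradient, and an argmin lemma locates the estimators. The method is usually run under mean square continuity of the shifted score (see Wu, 2007, conditions (A1)--(A4)).

The model considered here is
\begin{equation}
X_i=\theta+\beta c_i+e_i,\qquad i=1,\ldots,n,
\end{equation}
with known constants $c_i$ and independent, identically distributed errors. The hypothesis $\theta=0$ is to be tested when $\beta=0$ is suspected. Our objective is to prove the theorem of Yunus and Khan from the expansion at fixed values alone (Lemma 1). The three further steps of the convexity method are replaced by one comparison at two points (Lemma 2). The idea is to round to a lattice, not the estimator, but the explicit linear statistic that ought to approximate it. The same two points locate the estimator, linearize the test statistic and give the consistency of the variance estimate. The only limit theorems quoted are the law of large numbers and the Lindeberg central limit theorem.

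The ingredients are classical, and only their arrangement is offered as new. Locating a monotone M-estimator by the sign of its score goes back to Huber (1964), and linearizing by comparison at fixed points to Ghosh (1971). Substituting a tight lattice-valued variable into a pointwise expansion is Le Cam's discretization device (see Kreiss, 1987, Lemma 4.4). Expansions like Lemma 1 are known from Le Cam's theory of differentiability in quadratic mean (see Schick, 2001). A direct proof is included.

Section 2 lists the assumptions and Section 3 defines the tests. The limit law is proved in Section 4 and the power functions are obtained in Section 5. Section 6 compares the tests, Section 7 gives two examples, and Section 8 concludes.

\section{The M-estimation}

Write $\bar c_n=n^{-1}\sum c_i$ and $C_n^{\star2}=\sum(c_i-\bar c_n)^2$. The following conditions are assumed throughout.
\begin{description}
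\item{(A1)} The error distribution $F$ has an absolutely continuous density $f$ with finite Fisher information $\int_{f>0}(f')^2/f$.
\item{(A2)} The score $\psi:\mathbb R\to\mathbb R$ is nondecreasing, with $E\psi(e_1)=0$, $0<\sigma_0^2=E\psi^2(e_1)<\infty$ and $\gamma=\int f\,d\psi>0$.
\item{(A3)} The $c_i$ are bounded, $\bar c_n\to\bar c$ and $n^{-1/2}C_n^\star\to C^\star>0$.
\end{description}
All of these are assumed in Section 2 of Yunus and Khan (2007). Their symmetry conditions give $E\psi(e_1)=0$, and their two formulas for $\gamma$ are $\int f\,d\psi$ for an absolutely continuous score and for a step score.

By the Cauchy--Schwarz inequality, $\psi f$ and $\psi f'$ are integrable. Integrating by parts, between endpoints tending to $\pm\infty$ along which $\psi f\to0$, gives
\begin{equation}
\gamma=-\int\psi f'<\infty. \label{gamma}
\end{equation}

The M-statistics are
\[
M_{n1}(a,b)=\sum_{i=1}^n\psi(X_i-a-bc_i),\qquad
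M_{n2}(a,b)=\sum_{i=1}^nc_i\psi(X_i-a-bc_i),
\]
and the constrained M-estimators are
\begin{equation}
\begin{aligned}
\tilde\theta&=\tfrac12\bigl[\sup\{a:M_{n1}(a,0)>0\}+\inf\{a:M_{n1}(a,0)<0\}\bigr],\\
\tilde\beta&=\tfrac12\bigl[\sup\{b:M_{n2}(0,b)>0\}+\inf\{b:M_{n2}(0,b)<0\}\bigr].
\end{aligned}\label{est}
\end{equation}
The functions $M_{n1}(\cdot,0)$ and $M_{n2}(0,\cdot)$ are nonincreasing. Since $\psi$ takes both signs, so do they, once some $c_i\neq0$. Hence both estimators are finite for large $n$.

\section{The UT, RT and PTT}

The statistics of the UT, the RT and the pre-test (PT) on the slope are
\[
T_n^{UT}=M_{n1}(0,\tilde\beta),\qquad T_n^{RT}=M_{n1}(0,0),\qquad T_n^{PT}=M_{n2}(\tilde\theta,0).
\]
Their null hypotheses are $\theta=0$, $\theta=\beta=0$ and $\beta=0$, respectively. Put
\[
\kappa=\frac{C^\star}{\sqrt{C^{\star2}+\bar c^2}},\qquad
\rho=\frac{-\bar c}{\sqrt{C^{\star2}+\bar c^2}},
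\]
so that $\kappa^2+\rho^2=1$, and standardize:
\[
Z_{n1}=\frac{T_n^{UT}}{\sqrt n\,\sigma_0\kappa},\qquad
Z_{n2}=\frac{T_n^{RT}}{\sqrt n\,\sigma_0},\qquad
Z_{n3}=\frac{T_n^{PT}}{\sqrt n\,\sigma_0C^\star}.
\]
Test $j$ rejects when $Z_{nj}>\ell_{nj}$. The PTT rejects $\theta=0$ on the event
\begin{equation}
\{Z_{n3}\le\ell_{n3},\ Z_{n2}>\ell_{n2}\}\cup\{Z_{n3}>\ell_{n3},\ Z_{n1}>\ell_{n1}\}. \label{ptt}
\end{equation}

Fix levels $\alpha_j\in(0,1)$ and let $\Phi(\tau_\alpha)=1-\alpha$, where $\Phi$ is the standard normal distribution function. Two kinds of critical value are allowed.
\begin{description}
\item{(a)} The $\ell_{nj}$ are constants for which the null rejection probability tends to $\alpha_j$.
\item{(b)} The tests are studentized: $T_n^{UT}$, $T_n^{RT}$ and $T_n^{PT}$ are compared with
\[
\tau_{\alpha_1}S_n^{(1)}\Bigl(nC_n^{\star2}\Big/\sum c_i^2\Bigr)^{1/2},\qquad
\tau_{\alpha_2}S_n^{(2)}\sqrt n,\qquad
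\tau_{\alpha_3}S_n^{(3)}C_n^\star .
\]
Here $S_n^{(1)}$, $S_n^{(2)}$ and $S_n^{(3)}$ are the root mean squares, over $i\le n$, of $\psi(X_i-\tilde\beta c_i)$, $\psi(X_i)$ and $\psi(X_i-\tilde\theta)$.
\end{description}

\section{Asymptotic distribution of $T_n^{UT}$, $T_n^{RT}$ and $T_n^{PT}$}

Fix real $\lambda_1,\lambda_2$. We work directly under the local alternatives
\[
K_n:\ (\theta,\beta)=n^{-1/2}(\lambda_1,\lambda_2),
\]
so that $X_i=e_i+\mu_i/\sqrt n$ with $\mu_i=\lambda_1+\lambda_2c_i$. An {\em array} means a nonrandom sequence $w=(w_1,\ldots,w_n)$, possibly depending on $n$, whose entries are bounded uniformly in $i$ and $n$. Write
\[
\ip wu=n^{-1}\sum w_iu_i,\qquad L_n(w)=n^{-1/2}\sum w_i\psi(X_i).
\]

\subsection{Nonrandom shifts}

\begin{lemma}
Let $w,u$ be arrays and $D_i=\psi(e_i+u_i/\sqrt n)-\psi(e_i)$. Then
\[
n^{-1/2}\sum w_iD_i=\gamma\ip wu+o_p(1),\qquad n^{-1}\sum D_i^2=o_p(1).
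\]
\end{lemma}

\begin{proof}
Let $s=\sqrt f$ and $s_h=s(\cdot-h)$, so that $e_1+h$ has density $s_h^2$. Norms are those of $L^2(\mathbb R)$. By (A1), $s$ is an indefinite integral of the $L^2$ function $s'=f'/(2\sqrt f)$, set to $0$ where $f=0$. (Differentiate $\sqrt{f+\eta}$ and let $\eta\downarrow0$ by dominated convergence.) Thus $s_h-s=-h\int_0^1s'_{rh}\,dr$, where $s'_{rh}=s'(\cdot-rh)$.

Take $h=v/\sqrt n$. All limits below are uniform for $v$ in a bounded set. Continuity of translation in $L^2$ gives
\begin{equation}
\|\sqrt n(s_h-s)+vs'\|\to0. \label{dqm}
\end{equation}
Let $\psi_n$ be $\psi$ clipped to $[-\sqrt n,\sqrt n]$. Then $\psi_n/\sqrt n$ is bounded by $1$ and tends to $0$ pointwise. So (\ref{dqm}) and dominated convergence give
\begin{equation}
\psi_ns_h=\psi_ns+(\psi_n/\sqrt n)\,\sqrt n(s_h-s)\to\psi s\quad\text{in }L^2. \label{key}
\end{equation}
Put $\Delta=\psi_n(e_1+h)-\psi_n(e_1)$. From (\ref{gamma}), (\ref{dqm}), (\ref{key}) and continuity of translation,
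\begin{align*}
\sqrt n\,E\Delta&=\int(\psi_ns_h+\psi_ns)\,\sqrt n(s_h-s)=-2v\int\psi ss'+o(1)=\gamma v+o(1),\\
E\Delta^2&=\|(\psi_ns_h)(\cdot+h)-\psi_ns\|^2\to0,\\
nP\{|\psi(e_1+h)|>\sqrt n\}&=\int_{|\psi|>\sqrt n}(\psi_ns_h)^2\to0.
\end{align*}
By the third line, with probability tending to one, clipping changes none of the $D_i$. After clipping, the first two lines show that $n^{-1/2}\sum w_iD_i$ has mean $\gamma\ip wu+o(1)$ and variance $o(1)$, and that $n^{-1}\sum D_i^2$ has mean $o(1)$. Chebyshev's and Markov's inequalities finish the proof.
\end{proof}

Taking $u=\mu$ gives
\begin{equation}
L_n(w)=n^{-1/2}\sum w_i\psi(e_i)+\gamma\ip w\mu+o_p(1). \label{L}
\end{equation}
In particular, $L_n(w)=O_p(1)$ for every array $w$.

\subsection{Estimated shifts}

The two estimators are treated together. Let $(x,\hat t)$ be either $(1,\sqrt n\,\tilde\theta)$ or $(c,\sqrt n\,\tilde\beta)$, where $1$ is the constant array. In both cases $\ip xx$ has a positive limit. Put
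\[
r_i(t)=\psi(X_i-tx_i/\sqrt n),\qquad G_w(t)=n^{-1/2}\sum w_ir_i(t).
\]
By (\ref{est}), $\hat t$ is the midpoint of $\sup\{t:G_x(t)>0\}$ and $\inf\{t:G_x(t)<0\}$.

\begin{lemma}
For every array $w$,
\[
G_w(\hat t)=L_n(w)-\frac{\ip wx}{\ip xx}L_n(x)+o_p(1),\qquad
n^{-1}\sum\{r_i(\hat t)-\psi(e_i)\}^2=o_p(1).
\]
\end{lemma}

\begin{proof}
Put $t^*=L_n(x)/(\gamma\ip xx)$ and $R_w=L_n(w)-\gamma\ip wx\,t^*$. Then $t^*=O_p(1)$ and $R_x=0$, and the first claim is $G_w(\hat t)=R_w+o_p(1)$. For each fixed $t$, Lemma 1 with $u=\mu-tx$ and (\ref{L}) give
\begin{equation}
G_w(t)=R_w+\gamma\ip wx(t^*-t)+o_p(1),\qquad
n^{-1}\sum\{r_i(t)-\psi(e_i)\}^2=o_p(1). \label{fixed}
\end{equation}

Fix $\varepsilon>0$, and let $t_-$ and $t_+$ be the integer multiples of $\varepsilon$ with
\[
\varepsilon\le t^*-t_-<2\varepsilon,\qquad \varepsilon\le t_+-t^*<2\varepsilon.
\]
Since $t^*=O_p(1)$, both lie, with probability as close to one as we please, in a finite set not depending on $n$. A union bound over that set shows that (\ref{fixed}) also holds at $t=t_\pm$.

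Take $w=x$ in (\ref{fixed}). With probability tending to one, $G_x(t_-)>0>G_x(t_+)$. As $G_x$ is nonincreasing, on this event $t_-\le\hat t\le t_+$. Each $r_i(\hat t)$ then lies between $r_i(t_-)$ and $r_i(t_+)$, so
\[
\{r_i(\hat t)-\psi(e_i)\}^2\le\{r_i(t_-)-\psi(e_i)\}^2+\{r_i(t_+)-\psi(e_i)\}^2 .
\]
This proves the second claim.

The first claim is linear in $w$, and every array is a difference of two arrays satisfying $w_ix_i\ge0$ for all $i$. So assume this sign condition. Then $G_w$ is nonincreasing, and on the same event
\[
|G_w(\hat t)-R_w|\le\max_\pm|G_w(t_\pm)-R_w|\le2\gamma\ip wx\,\varepsilon+o_p(1).
\]
Since $\ip wx$ is bounded and $\varepsilon$ is arbitrary, the claim follows.
\end{proof}

\subsection{The joint distribution}

Define
\[
\delta_1=\gamma\lambda_1\kappa/\sigma_0,\qquad
\delta_2=\gamma(\lambda_1+\lambda_2\bar c)/\sigma_0,\qquad
\delta_3=\gamma\lambda_2C^\star/\sigma_0 .
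\]
Let $Z_2\sim N(\delta_2,1)$ and $Z_3\sim N(\delta_3,1)$ be independent, and put
\begin{equation}
Z_1=\kappa Z_2+\rho Z_3. \label{rel}
\end{equation}
Since $\kappa\bar c+\rho C^\star=0$, the variable $Z_1$ is $N(\delta_1,1)$. Its correlation with $Z_3$ is $\rho$.

\begin{theorem}
Under (A1)--(A3) and $K_n$, the vector $(Z_{n1},Z_{n2},Z_{n3})$ converges in distribution to $(Z_1,Z_2,Z_3)$, and $S_n^{(j)}\to_p\sigma_0$ for $j=1,2,3$.
\end{theorem}

\begin{proof}
By definition, $n^{-1/2}T_n^{RT}=L_n(1)$. Apply Lemma 2 with $(w,x)=(c,1)$ and with $(w,x)=(1,c)$. As $L_n(1)$ and $L_n(c)$ are $O_p(1)$, the coefficients may be replaced by their limits:
\begin{align*}
n^{-1/2}T_n^{PT}&=L_n(c-\bar c)+o_p(1),\\
n^{-1/2}T_n^{UT}&=L_n(1)-\frac{\bar c\,L_n(c)}{C^{\star2}+\bar c^2}+o_p(1)
=\kappa^2L_n(1)+\frac{\kappa\rho}{C^\star}L_n(c-\bar c)+o_p(1).
\end{align*}
Hence $Z_{n1}=\kappa Z_{n2}+\rho Z_{n3}+o_p(1)$.

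By (A3), the arrays $1$ and $(c-\bar c)/C^\star$ are orthonormal in the limit. Their inner products with $\mu$ tend to $\lambda_1+\lambda_2\bar c$ and $\lambda_2C^\star$. So (\ref{L}) and the central limit theorem give $(Z_{n2},Z_{n3})\to(Z_2,Z_3)$ in distribution. Lindeberg's condition holds because the weights are bounded and the $\psi(e_i)$ are identically distributed with finite variance.

Finally, the second claims of Lemmas 1 and 2 and the triangle inequality show that each $S_n^{(j)}$ is within $o_p(1)$ of $\{n^{-1}\sum\psi^2(e_i)\}^{1/2}$. This tends to $\sigma_0$ by the law of large numbers.
\end{proof}

The marginals $(Z_2,Z_3)$ and $(Z_1,Z_3)$ are the standardized forms of the two bivariate laws in Sections 4.1 and 4.2 of Yunus and Khan (2007).

\section{Asymptotic power of the UT, RT and PTT}

Let $d(a,b;\rho)$ be the probability that two standard normal variables, jointly normal with correlation $\rho$, exceed $a$ and $b$ respectively.

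\begin{theorem}[Yunus and Khan]
Assume (A1)--(A3), with critical values of kind (a) or (b). Under $K_n$, the rejection probabilities of the UT, RT and PTT converge to
\begin{align}
\Pi^{UT}&=1-\Phi(\tau_{\alpha_1}-\delta_1),\qquad
\Pi^{RT}=1-\Phi(\tau_{\alpha_2}-\delta_2),\\
\Pi^{PTT}&=\Phi(\tau_{\alpha_3}-\delta_3)\,[1-\Phi(\tau_{\alpha_2}-\delta_2)]
+d(\tau_{\alpha_3}-\delta_3,\ \tau_{\alpha_1}-\delta_1;\ \rho). \label{power}
\end{align}
\end{theorem}

\begin{proof}
We first check that $\ell_{nj}\to_p\tau_{\alpha_j}$. For kind (b) this follows from $S_n^{(j)}\to_p\sigma_0$ and (A3). For kind (a), note that adding $bc_i$ to each $X_i$ adds $b$ to $\tilde\beta$ and leaves $T_n^{UT}$ unchanged. Likewise, adding a constant to each $X_i$ leaves $T_n^{PT}$ unchanged. Theorem 1 with $\lambda_1=\lambda_2=0$ therefore makes each $Z_{nj}$ asymptotically standard normal under its own null hypothesis. This forces $\ell_{nj}\to\tau_{\alpha_j}$.

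Thus $(Z_{nj}-\ell_{nj})_{j\le3}$ converges in distribution to $(Z_j-\tau_{\alpha_j})_{j\le3}$. The boundaries of the rejection regions lie in the coordinate hyperplanes, which have limiting probability zero. This gives $\Pi^{UT}$ and $\Pi^{RT}$ and, by (\ref{ptt}),
\[
\Pi^{PTT}=P(Z_3\le\tau_{\alpha_3},\,Z_2>\tau_{\alpha_2})+P(Z_3>\tau_{\alpha_3},\,Z_1>\tau_{\alpha_1}).
\]
The first pair of variables is independent and the second has correlation $\rho$, which gives (\ref{power}).
\end{proof}

\section{Asymptotic comparison}

Put $p=P(Z_3>\tau_{\alpha_3})\in(0,1)$ and $Q=P(Z_1>\tau_{\alpha_1}\mid Z_3>\tau_{\alpha_3})$. Then
\begin{equation}
\Pi^{PTT}=(1-p)\,\Pi^{RT}+p\,Q. \label{mix}
\end{equation}
By (\ref{rel}), $P(Z_1>\tau_{\alpha_1}\mid Z_3=z)$ is strictly decreasing, constant or strictly increasing in $z$ according as $\bar c$ is positive, zero or negative. Its average over $z>\tau_{\alpha_3}$ is $Q$, and its average over all $z$ is $\Pi^{UT}$. Hence $\Pi^{UT}-Q$ has the sign of $\bar c$.

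Let $\alpha_1=\alpha_2=\alpha$. Then $\Pi^{RT}-\Pi^{UT}$ has the sign of $\lambda_1+\lambda_2\bar c-\kappa\lambda_1$, and (\ref{mix}) yields the comparisons of Yunus and Khan (2007, Section 6).
\begin{description}
\item{\em Results (i) and (ii):} If $\bar c>0$ and $\lambda_1+\lambda_2\bar c>\kappa\lambda_1$, then $Q<\Pi^{UT}<\Pi^{RT}$. So $\Pi^{RT}$ exceeds both $\Pi^{PTT}$ and $\Pi^{UT}$.
\item{\em Results (iii) and (iv):} If $\bar c<0$ and $\lambda_1+\lambda_2\bar c<\kappa\lambda_1$, then $Q>\Pi^{UT}>\Pi^{RT}$. So $\Pi^{RT}$ is below both $\Pi^{PTT}$ and $\Pi^{UT}$.
\end{description}
If $\bar c=0$, the three power functions coincide. If $\bar c>0$ and $\lambda_1=\lambda_2=0$, then $\Pi^{PTT}<\Pi^{UT}=\Pi^{RT}=\alpha$.

Finally, the PTT agrees with the RT when the pre-test accepts and with the UT when it rejects. Therefore $|\Pi^{PTT}-\Pi^{RT}|\le p$ and $|\Pi^{PTT}-\Pi^{UT}|\le1-p$. It follows that $\Pi^{PTT}$ tends to $\Pi^{RT}$ as $\alpha_3\to0$ and to $\Pi^{UT}$ as $\alpha_3\to1$.

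\section{Illustrative examples}

For a bounded score, such as Huber's function or the sign function, even the clipping in Lemma 1 can be skipped. By (A1), $f$ is bounded and continuous. So $\Delta=\psi(e_1+h)-\psi(e_1)$, which has the sign of $h$, satisfies
\[
E\Delta=\int\{F(y)-F(y-h)\}\,d\psi(y)=\gamma h+o(h),\qquad
E\Delta^2\le2\sup|\psi|\cdot|E\Delta|.
\]
Lemma 1 then follows at once from Chebyshev's and Markov's inequalities.

For an unbounded score, (A1) and (A2) do not imply the mean square continuity used in the convexity method. Take standard normal errors and a smooth odd increasing $\psi$ with $\psi(y)=y^{-2}e^{y^2/4}$ for $y\ge3$. Then (A1) and (A2) hold, although $E\psi^2(e_1+h)=\infty$ for every $h\ne0$. Theorems 1 and 2 still apply.

\section{Concluding remarks}

The theorem of Yunus and Khan rests on a mean and variance calculation for nonrandom shifts and on the monotonicity of the score between two lattice points. The estimators enter only through a change of sign, so it does not matter whether they solve their estimating equations, and scores with jumps need no separate treatment. The symmetry of $F$ and $\psi$, the decomposition of $\psi$, and conditions M1--M5 of Jure\v{c}kov\'a and Sen (1996), all assumed in the original derivation, are not needed beyond what is stated in (A1)--(A3).

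\section*{References}
\begingroup
\parindent=0pt \parskip=4pt
\newcommand{\rf}{\par\hangindent=15pt}

\rf Bai, Z.D., Rao, C.R. and Wu, Y. (1992). M-estimation of multivariate linear regression parameters under a convex discrepancy function. {\em Statist. Sinica} \textbf{2}, 237--254.

\rf Bai, Z.D., Rao, C.R. and Zhao, L.C. (1993). MANOVA type tests under a convex discrepancy function for the standard multivariate linear model. {\em J. Statist. Plann. Inference} \textbf{36}, 77--90.

\rf Bozivich, H., Bancroft, T.A. and Hartley, H.O. (1956). Power of analysis of variance test procedures for certain incompletely specified models. {\em Ann. Math. Statist.} \textbf{27}, 1017--1043.

\rf Ghosh, J.K. (1971). A new proof of the Bahadur representation of quantiles and an application. {\em Ann. Math. Statist.} \textbf{42}, 1957--1961.

\rf Hjort, N.L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Preprint, arXiv:1107.3806.

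\rf Huber, P.J. (1964). Robust estimation of a location parameter. {\em Ann. Math. Statist.} \textbf{35}, 73--101.

\rf Jure\v{c}kov\'a, J. (1977). Asymptotic relations of M-estimates and R-estimates in linear regression model. {\em Ann. Statist.} \textbf{5}, 464--472.

\rf Jure\v{c}kov\'a, J. and Sen, P.K. (1996). {\em Robust Statistical Procedures: Asymptotics and Interrelations.} Wiley, New York.

\rf Kreiss, J.-P. (1987). On adaptive estimation in stationary ARMA processes. {\em Ann. Statist.} \textbf{15}, 112--133.

\rf Paindaveine, D., Rasoafaraniaina, J. and Verdebout, T. (2019). Preliminary test estimation in ULAN models. arXiv:1906.10967.

\rf Saleh, A.K.Md.E. (2006). {\em Theory of Preliminary Test and Stein-Type Estimation with Applications.} Wiley, New Jersey.

\rf Saleh, A.K.Md.E. and Sen, P.K. (1982). Nonparametric tests for location after a preliminary test on regression. {\em Comm. Statist. Theory Methods} \textbf{11}, 639--651.

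\rf Schick, A. (2001). On asymptotic differentiability of averages. {\em Statist. Probab. Lett.} \textbf{51}, 15--23.

\rf Sen, P.K. (1982). On M-tests in linear models. {\em Biometrika} \textbf{69}, 245--248.

\rf Wu, W.B. (2007). M-estimation of linear models with dependent errors. {\em Ann. Statist.} \textbf{35}, 495--521.

\rf Yunus, R.M. and Khan, S. (2007). Increasing power of the test through pre-test - a robust method. arXiv:0710.1919. Journal version: {\em Comm. Statist. Theory Methods} \textbf{40}(4), 2011.

\endgroup
\end{document}
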